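# The second-order term of the prefix entropy estimator for a class of infinite alphabet processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider ergodic processes on a countable alphabet with finite one-symbol entropy which satisfy a weak Doeblin condition and a Gordin-type condition on the information function. If the excess entropy is finite, we show that the average prefix length is almost surely $(\log n)/h+c+o(1)$, with an explicit constant $c$ and, in the arithmetic case, an additional explicit periodic term. If the excess entropy is infinite, the average prefix length minus $(\log n)/h$ tends to $-\infty$. This decides a conjecture of Quas for this class, and proves it for continued fractions.

*Key words and phrases:* entropy estimation, prefixes, excess entropy, renewal theory.

## Introduction

Grassberger [11] proposed estimating the entropy of a source from the lengths of the shortest words which tell its suffixes apart. The estimator is consistent for many processes, but it can be too low by several per cent even on a million symbols. In this paper we identify that error along almost every sample path.

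Let $(X_n)_{n\in\mathbb Z}$ be a stationary ergodic process with values in a countable set $S$, with law $\mu$ and entropy $h$, and let $T$ be the left shift. Write $\mu(w)$ for the probability of a word $w$. We assume throughout that $H(\mathcal P)=-\sum_{s\in S}\mu(s)\log\mu(s)$ is finite. For $0\le i<n$, let $L_i^n(x)$ be the least $k$ such that $x_i^{i+k-1}\ne x_j^{j+k-1}$ for all $j\neq i$ with $0\le j<n$. Put $\hat L^n=n^{-1}\sum_{i<n}L_i^n$.

Quas [20, Theorem 1] proved under a Doeblin condition that $(\log n)/\hat L^n\to h$ almost surely. On numerical evidence he conjectured that $\hat L^n-(\log n)/h$ converges almost surely to a constant, and he asked for which processes this holds.

Write $x^-=(x_i)_{i<0}$, $x^+=(x_i)_{i\ge0}$ and $\mathcal F_j=\sigma(x_i:i<j)$. Define
$$f=-\log\mu(x_0\mid x^-),\qquad F_k=\sum_{j=0}^{k-1}f\circ T^j=-\log\mu(x_0^{k-1}\mid x^-),\qquad I_k=-\log\mu(x_0^{k-1}).$$
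Then $\mathbf Ef=h$, and $\mathbf EI_k-kh$ increases to a limit $\mathcal E\in[0,\infty]$, the *excess entropy*.

We need two conditions. The first is that for some $r\geq1$ and $\alpha<1$,
$$\mu(w\mid x^-)\le\alpha\quad\text{for all words $w$ of length $r$ and almost all }x.\tag{1}$$
This is the finite energy condition of [22], and it is implied by the Doeblin condition of [20]. The second is that for some $p\in(1,2]$,
$$f\in L^{p/(p-1)}\qquad\text{and}\qquad\sup_k\|\mathbf E(F_k\mid\mathcal F_0)-kh\|_p<\infty.\tag{2}$$
This is a condition of the type introduced by Gordin [10]. It concerns only the function $f$ and does not imply mixing.

Let $\Theta$ be the group of real $\theta$ for which $\zeta\circ T=e^{i\theta f}\zeta$ has a measurable solution with $|\zeta|=1$. We call the process *non-arithmetic* if $\Theta=\{0\}$. Euler's constant is denoted by $\gamma$.

**Theorem 1.** *Suppose that a stationary ergodic process on a countable set has $H(\mathcal P)<\infty$ and $\mathcal E<\infty$, and satisfies (1) and (2). Then $\sigma^2=\lim_k k^{-1}\operatorname{Var}F_k$ exists and is finite, and almost surely*
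$$\hat L^n=\frac{\log n}{h}+c+P(\log n)+o(1),\qquad c=\frac{\gamma-\mathcal E}{h}+\frac12+\frac{\sigma^2}{2h^2}.\tag{3}$$
*If the process is non-arithmetic, then $P=0$. Otherwise $\Theta=(2\pi/d)\mathbb Z$ for some $d>0$, and $P$ is the continuous function of period $d$ and mean zero given by (13) below.*

For these processes Grassberger's estimator therefore equals $h-h^2(c+P(\log n)+o(1))/\log n$. When $P=0$, the slope estimator $\log(n/n')/(\hat L^n-\hat L^{n'})$ with $n'=\lfloor\sqrt n\rfloor$ has error $o(1/\log n)$. This justifies the regression method suggested in [20]. Neither (2) nor $\mathcal E<\infty$ is assumed in [20], and we shall see that neither can be omitted here.

The first-order law is due to Shields [21] for Markov chains, to Kontoyiannis and Suhov [17] for finite alphabets under a Doeblin condition, and to Quas for countable alphabets; see also [16]. The closest second-order results known to us concern the *expectation* of $\hat L^n$, which is the mean depth of a suffix tree. They are due to Jacquet and Szpankowski [13] for memoryless sources and to Fayolle and Ward [9] for Markov sources, both on finite alphabets. For the simpler model of $n$ independent sequences, Clément, Flajolet and Vallée [6] treat a class of dynamical sources which includes continued fractions. Janson [14] treats that model for memoryless sources by renewal theory, and we borrow his point of view. For memoryless sources, our $c$ and $P$ are the known ones. Theorem 1 holds almost surely, and it needs no Markov property, spectral gap or mixing rate.

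Section 1 contains the proof. In Section 2 we show that $\hat L^n-(\log n)/h\to-\infty$ if the other hypotheses hold but $\mathcal E=\infty$. In Section 3 we check the hypotheses for two classes of mixing processes and return to the test data of [20]. Section 4 lists some problems.

## 1. Proof of Theorem 1

Write $\mathbf A_nG=n^{-1}\sum_{j=0}^{n-1}G\circ T^j$. In any formula involving $n$ we take $t=\log n$, and statements about random limits hold almost surely. Put
$$\Phi(s)=1-\exp(-e^s),\quad \chi(s)=\min(1,s^+),\quad V_t=\sum_{k\ge0}\Phi(t-I_k),\quad U_t=\sum_{k\ge0}\chi(t-F_k).$$
We write $\simeq$ for equality up to $o(1)$ and a non-random continuous function of $t$ with period $d$ and mean zero. That function is absent in the non-arithmetic case. The theorem follows by adding three statements:

(A) $\hat L^n-\mathbf A_nV_t\to0$;

(B) $\mathbf A_n(V_t-U_t)\simeq(\gamma+\tfrac12-\mathcal E)/h$;

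(C) $\mathbf A_nU_t\simeq(t-\tfrac12)/h+(\sigma^2+h^2)/(2h^2)$.

These are proved in Lemmas 5, 8 and 9. Ergodicity, $H(\mathcal P)<\infty$ and (1) are assumed in all the lemmas. Other hypotheses are stated where they are used.

We begin with two observations. Extend $F_k$ to negative $k$ by $F_{k+1}-F_k=f\circ T^k$. By (1), both $F_k$ and $I_k$ increase by at least $\log(1/\alpha)$ in every $r$ steps. Hence an interval of length $a$ contains at most $C(1+a)$ terms of either sequence, and for all $s$,
$$\sum_k|\phi(s\pm F_k)|+\sum_k|\phi(s-I_k)|\le C\|\phi\|,\qquad\text{where }\ \|\phi\|=\sum_{i\in\mathbb Z}\sup_{[i,i+1]}|\phi|.\tag{4}$$
Let $W$ be the Banach space of continuous $\phi$ with $\|\phi\|<\infty$. Both $\|\Phi(\cdot+a)-\Phi\|$ and $\|\chi(\cdot+a)-\chi\|$ are at most $C|a|$.

Secondly, if $\sup_t|Z_t|$ is integrable, then
$$\limsup_n\mathbf A_n|Z_t|\le\mathbf E\limsup_{t\to\infty}|Z_t|.\tag{5}$$
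This is Breiman's device [5]: apply Birkhoff's theorem to $\sup_{t\ge t_0}|Z_t|$ and let $t_0\to\infty$. The same bound holds for $\limsup_t\mathbf E|Z_t|$.

**Lemma 1.** *Let $Y_{n,j}$, $0\le j<2n$, be $\mathcal F_{j+K}$-measurable, where $1\le K=O(\log n)$, and let $|Y_{n,j}|\le Cn^{1/3}$. Then $n^{-1}\sum_j(Y_{n,j}-\mathbf E(Y_{n,j}\mid\mathcal F_j))\to0$.*

*Proof.* Along each residue class modulo $K$, the summands are martingale differences. By Azuma's inequality, the sum over one class exceeds $\varepsilon n/K$ in modulus with probability at most $2\exp(-\varepsilon^2n^{1/3}/(C'K))$. Now apply the Borel–Cantelli lemma. ∎

Put $J_k=I_k-F_k$ and $\tilde f=-\log\mu(x_0\mid x_1^\infty)$. Let $\mu^\pm$ be the law of $x^\pm$.

**Lemma 2.** *The limit $J=\lim J_k\in(-\infty,\infty]$ exists almost surely, $\inf_kJ_k$ is integrable, and $\mathbf EJ=\mathcal E$. If $\mathcal E<\infty$, then $J^*=\sup_k|J_k|$ is integrable. Either $J=\infty$ almost surely, or $J$ is finite almost surely. In the second case $\mu$ has a density $q$ with respect to $\mu^-\times\mu^+$, with $q=e^J$ $\mu$-almost everywhere, and*
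$$f=\tilde f+J\circ T-J.\tag{6}$$

*Proof.* The likelihood ratios $e^{-J_k}$ form a non-negative $(\mathcal F_k)$-supermartingale starting at 1. So $J$ exists and $\mu\{\inf J_k<-a\}\le e^{-a}$. Fatou's lemma gives $\mathbf EJ\le\mathcal E$.

At the first time when $J_k>a+1$, the conditional probability that $J\le a$ is at most $e^{-1}$. Therefore $\mu\{\sup J_k>a+1\}\le2\mu\{J>a\}$. If $\mathbf EJ<\infty$, it follows that $J^*$ is integrable, and dominated convergence gives $\mathbf EJ=\mathcal E$.

Next, $J_{k+1}-J_k\circ T=-\log\mu(x_0\mid x_1^k)-f$ tends to the finite limit $\tilde f-f$. Thus $\{J=\infty\}$ is invariant, and (6) holds off this set. Finally, $e^{J_k}$ is the density of $\mu(\cdot\mid x^-)$ with respect to $\mu^+$ on the first $k$ coordinates. By the martingale form of the Lebesgue decomposition, the singular part is carried by $\{J=\infty\}$ and the density of the rest is $\lim e^{J_k}$. ∎

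**Lemma 3.** *Suppose $J$ is finite. Then $\rho_n=n^{-1}\sum_{j<n}q((T^jx)^-,\cdot)$ tends to $1$ in $L^1(\mu^+)$. If $G_n$ are uniformly bounded functions of $x_{-l}^{K}$, with $l$ fixed and $K=O(\log n)$, then $\mathbf A_nG_n-\mathbf EG_n\to0$.*

*Proof.* The map $x\mapsto q(x^-,\cdot)$ into the separable space $L^1(\mu^+)$ is integrable with mean 1. Birkhoff's theorem extends to such maps by approximation with simple functions, which gives the first claim.

For the second, we may take $l=0$, since composing with $T^l$ changes the average by $O(1/n)$. Lemma 1 then gives $\mathbf A_nG_n=\int G_n\rho_n\,d\mu^++o(1)$. ∎

Let $N_j(w)$ be the number of $i\in[0,j)$ at which the word $w$ starts in $x$. We allow the empty word. Because of overlaps, $N_j(w)$ need not be $\mathcal F_j$-measurable. To correct this, let $z_{ij}$ be the infinite periodic repetition of $x_i^{j-1}$, and let $N_j'(w)$ count the $i\in[0,j)$ for which $z_{ij}$ begins with $w$. Then $N_j'(w)$ is $\mathcal F_j$-measurable, and
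$$N_j'(w)=N_j(w)\quad\text{whenever $w$ starts at }j.\tag{7}$$
Let $M_j$ be the largest $k$ with $N_j(x_j^{j+k-1})\ge1$, and set $M_0=0$. Let $D_j$ be the number of $k\ge0$ with $N_j(x_j^{j+k-1})=1$. The next proof adapts a counting argument used for recurrence times in [15].

**Lemma 4.** *Fix $l\ge0$, and put $\nu_j=1+N_j(x_j^{j+l-1})$ and $Y_j=(F_{M_j}(T^jx)-F_l(T^jx)-\log\nu_j)^+$. For each $a\ge0$,*
$$\limsup_n\frac1n\sum_{j<n}(Y_j-a)^+\le e^{-a},\qquad\limsup_n\frac1n\sum_{j<n}D_j\le\frac r{1-\alpha}.$$

*Proof.* Condition on $\mathcal F_{j+l}$. Fewer than $\nu_j$ of the sequences $z_{ij}$ begin with $x_j^{j+l-1}$. For each of them, take the shortest initial word whose conditional probability of starting at $j$ is below $e^{-a}/\nu_j$. If $Y_j>a$, one of these words does start at $j$. Hence $\mu(Y_j>a\mid\mathcal F_j)\le e^{-a}$. In particular, $\max_{j<n}Y_j<3t$ for all large $n$.

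Choose $K=O(t)$ so that $F_K-F_l\ge4t$ almost surely. For $j<n$, the event $M_j\ge K$ forces $Y_j\ge3t$. So $\min(Y_j,3t)$ is $\mathcal F_{j+K}$-measurable, and Lemma 1 gives the first bound.

For the second, stop at the first $k$ with $N_j'(x_j^{j+k-1})=1$. If $D_j>br$, with $b$ an integer, the next $br$ symbols must follow the single remaining $z_{ij}$. By (1), this has conditional probability at most $\alpha^b$. Thus $\mathbf E(D_j\mid\mathcal F_j)\le r/(1-\alpha)$. Since eventually $\max_{j<n}M_j<K$, we may count only $k\le K$ in $D_j$ and apply Lemma 1. ∎

The next lemma rests on an almost sure Poisson approximation. A related approximation is proved in [1] under exponential $\psi$-mixing. Here Lemma 3 takes the place of mixing.

**Lemma 5.** *If $\mathcal E<\infty$, then (A) holds.*

*Proof.* For a word $w$ of positive probability, write $N=N_n(w)$ and $\lambda=n\mu(w)$. Since $L_i^n$ counts the $k\geq0$ with $N_n(x_i^{i+k-1})\ge2$, we have
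$$n\hat L^n=\sum_wN1_{\{N\ge2\}}.\tag{8}$$
Also $n\mathbf A_nV_t=\sum_wN(1-e^{-\lambda})$. So
$$\hat L^n-\mathbf A_nV_t=\frac1n\sum_w\big(Ne^{-\lambda}-1_{\{N=1\}}\big).$$
Fix $b>0$ and divide the words into three groups.

*Words with $\lambda>e^b$.* By (4),
$$\frac1n\sum Ne^{-\lambda}=\mathbf A_n\sum_k\exp(-e^{t-I_k})1_{\{t-I_k>b\}}\le Ce^{-b}.$$
The number of these words is $n\mathbf E\sum_ke^{I_k-t}1_{\{t-I_k>b\}}\le Cne^{-b}$. So this group contributes $O(e^{-b})$.

*Words with $\lambda<e^{-b}$.* Each summand has modulus at most $N\lambda+2(N-1)^+$, and $n^{-1}\sum N\lambda\le Ce^{-b}$ by (4). The sum of $(N-1)^+$ counts the pairs $(j,k)$ with $1\le j<n$, $k\le M_j$ and $I_k(T^jx)>t+b$.

Take $l=0$ in Lemma 4. These pairs satisfy $I_k(T^jx)\le t+Y_j+J^*(T^jx)$, so there are at most $C(Y_j+J^*(T^jx)-b+1)^+$ of them for each $j$. The contribution of this group is therefore asymptotically at most
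$$C\big(e^{-b/2}+\mathbf E(J^*+1-b/2)^+\big),$$
which tends to zero as $b\to\infty$.

*The remaining words.* Call this set $\mathcal W$. It suffices to show that it contributes $o(1)$ for fixed $b$. Its words have length at most $K=O(t)$, and any sequence begins with at most $B$ of them, where $B$ does not depend on $n$. Lemma 3 gives $\sum_{\mathcal W}(N-\lambda)e^{-\lambda}=o(n)$. It remains to prove
$$\sum_{w\in\mathcal W}\big(1_{\{N=1\}}-\lambda e^{-\lambda}\big)=o(n).\tag{9}$$

For $s\geq 0$, put $g(0,s)=se^{-s}$, $g(1,s)=e^{-s}$, and $g(i,s)=0$ for $i\ge2$. The derivative in $s$ is $\dot g(i,s)=g(i+1,s)-g(i,s)$, and the first two derivatives are bounded. Fix $w$. Let $\xi_j$ be the indicator that $w$ starts at $j$, and put
$$\pi_j=\mathbf E(\xi_j\mid\mathcal F_j),\qquad s_j=\Big(\lambda-\sum_{i<j}\pi_i\Big)^+,\qquad \delta_j=\pi_j-(s_j-s_{j+1})\in[0,\pi_j].$$
Taylor's formula gives
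$$g(N_{j+1},s_{j+1})-g(N_j,s_j)=(\xi_j-\pi_j)\,\dot g(N_j,s_{j+1})+O(\pi_j^2+\delta_j).$$
Now $g(N_0,s_0)=\lambda e^{-\lambda}$, $g(N_n,s_n)=1_{\{N=1\}}+O(s_n)$, and $s_n+\sum_{j<n}\delta_j=|\lambda-\sum_{j<n}\pi_j|$. Summing over $j$, we obtain
$$1_{\{N=1\}}-\lambda e^{-\lambda}=\sum_{j<n}(\xi_j-\pi_j)\,\dot g(N_j,s_{j+1})+O\Big(\Big|\lambda-\sum_{j<n}\pi_j\Big|+\sum_{j<n}\pi_j^2\Big).$$

We sum this over $\mathcal W$. The first error term gives at most $Bn\|\rho_n-1\|_1=o(n)$.

For the second, let $\omega_n=\mu(q>\sqrt n\mid\mathcal F_0)$. The sum of $\pi_j$ over any $2KB$ words of $\mathcal W$ is at most
$$\eta_j=2KBe^b/\sqrt n+B\omega_n(T^jx).$$
Since $\omega_n\downarrow0$, (5) gives $\sum_{j<n}\eta_j=o(n)$. As $\sum_{\mathcal W}\pi_j^2\le B\eta_j$, the second error term also gives $o(n)$.

In the main term we replace $N_j$ by $N_j'$. These differ only if $w$ is an initial word of $x_i^\infty$ or of $z_{ij}$ for some $j-K<i<j$. There are at most $2KB$ such words, and by (7) we have $\xi_j=0$ whenever they differ. So the replacement costs $O(\sum_j\eta_j)=o(n)$.

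Finally, $\sum_{\mathcal W}(\xi_j-\pi_j)\dot g(N_j',s_{j+1})$ is bounded by $2B$, is $\mathcal F_{j+K}$-measurable, and has mean zero given $\mathcal F_j$. Lemma 1 proves (9). ∎

For (B) and (C) we need a renewal theorem for $F_k$. Renewal theorems for stationary increments go back to Berbee [3] and Lalley [18]. We prove the version we need by the Hopf argument, in the form given to it by Babillot [2] and Coudène [7].

If $\Theta=\{0\}$, set $d=0$, $v=0$ and $\bar\phi(s)=\int_{\mathbb R}\phi$. If $\Theta=(2\pi/d)\mathbb Z$, choose a measurable real function $v$ with $f\equiv v\circ T-v \pmod d$, and set $\bar\phi(s)=d\sum_{i\in\mathbb Z}\phi(s+id)$. In either case, for $\phi\in W$ the function $\bar\phi$ is continuous, has mean $\int\phi$, and is bounded by $C\|\phi\|$.

**Lemma 6.** *Suppose $J$ is finite. Then $\Theta$ has one of these two forms. For $\theta\in\Theta$, the function $e^{i\theta J}$ is almost surely the product of a function of $x^-$ and a function of $x^+$. If $G_1,G_2$ are bounded and $\phi$ is Lipschitz with compact support, then as $t\to\infty$,*
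$$\mathbf E\Big[G_1\sum_{k\ge0}G_2\circ T^k\,\phi(t-F_k)\Big]=\frac1h\iint G_1(x)G_2(y)\,\bar\phi\big(t+v(x)-v(y)\big)\,d\mu(x)d\mu(y)+o(1).$$

*Proof.* The map $\hat T(x,s)=(Tx,s-f(x))$ preserves $\mu\times ds$, and $\Omega_f=\{0\le s<f(x)\}$ is a fundamental domain of measure $h$. Let $\mathcal H$ be the Hilbert space of $\hat T$-invariant functions with squared norm $h^{-1}\int_{\Omega_f}|\Xi|^2$. The translations $R_t\Xi(x,s)=\Xi(x,s+t)$ form the unitary group of the special flow under $f$.

For integrable $\xi$, put $\Sigma\xi=\sum_{k\in\mathbb Z}\xi\circ\hat T^k$. For bounded $\Xi\in\mathcal H$,
$$\int_{\Omega_f}\Xi\cdot\Sigma\xi=\iint\Xi\,\xi\,d\mu\,ds.\tag{10}$$
Hence a uniformly bounded sequence which converges weakly in $\mathcal H$ also converges weak\* in $L^\infty(\mu\times ds)$.

Let $\mathcal H^-$ consist of the elements of $\mathcal H$ which are functions of $(x^-,s)$, and $\mathcal H^+$ of those which are functions of $(x^+,s+J(x))$. Both subspaces are closed and $R_t$-invariant. Put $\mathcal K=\mathcal H^-\cap\mathcal H^+$.

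*Step 1: $R_t\to0$ weakly on $\mathcal K^\perp$.* We claim that for every $\Xi$, all weak limit points of $R_t\Xi$ as $t\to-\infty$ lie in $\mathcal H^-$. It is enough to check this on a set with dense span. We take the truncations, at finite levels, of $\Sigma\xi$, where $\xi$ is a bounded real function of $(x_{-l}^l,s)$ vanishing for $|s|>l$. These approximate every bounded real $\Xi$, as one sees by approximating $\Xi1_{\Omega_f}$ by $\xi$ in $L^1$.

In the sum $R_t\Sigma\xi=\sum_k\xi(T^kx,s+t-F_k)$, the terms with $k<-l$ depend only on $(x^-,s)$. For fixed $(x,s)$, all the other terms vanish once $t$ is sufficiently negative. So $R_t\Xi$ differs from a uniformly bounded function of $(x^-,s)$ by a bounded term which tends pointwise to zero. The functions of $(x^-,s)$ form a weak\* closed subspace, and the claim follows.

In the coordinate $s'=s+J(x)$, the map $\hat T$ becomes $(x,s')\mapsto(Tx,s'-\tilde f(x))$, by (6). Since $\tilde f\ge0$ depends only on $x^+$, the same argument, now keeping the terms with $k>l$, shows that weak limit points as $t\to+\infty$ lie in $\mathcal H^+$.

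If $\Xi$ is orthogonal to $\mathcal H^-$ or to $\mathcal H^+$, then $\langle R_t\Xi,\Xi\rangle\to0$ in one direction of time, and hence in both by conjugate symmetry. Thus $\langle R_t\Xi,R_a\Xi\rangle\to0$ for all $a$, and so $R_t\Xi\to0$ weakly. Such $\Xi$ span a dense subspace of $\mathcal K^\perp$.

*Step 2: identification of $\mathcal K$.* Call $\Xi\in\mathcal K$ regular if it is bounded and continuous in $s$. Truncating and averaging over short times shows that regular elements are dense in $\mathcal K$.

For regular $\Xi$, the element $\Xi(x,\cdot)$ of $C(\mathbb R)$ is a function of $x^-$, and it is almost surely a translate of a function of $x^+$. Since $\mu\ll\mu^-\times\mu^+$, this relation holds on a set of positive product measure. Fubini's theorem gives a fixed $a_0\in C(\mathbb R)$ such that $\Xi(x,\cdot)$ is a translate of $a_0$ with positive probability. This event is $T$-invariant, so it has probability one.

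If $a_0$ had no non-zero period, we could write $\Xi(x,s)=a_0(s+v_0(x))$ with a unique measurable $v_0$. Then $F_k=v_0\circ T^k-v_0$ would be bounded in probability, contradicting $F_k\to\infty$. So each regular $\Xi$ is fixed by some $R_\tau$ with $\tau>0$, and lies in the closed span of the eigenfunctions of the flow. Conversely, Step 1 shows that every eigenfunction lies in $\mathcal K$.

By ergodicity, the eigenfunctions are the multiples of $e_\theta=e^{i\theta s}\zeta_\theta(x)$, $\theta\in\Theta$, where $\zeta_\theta$ solves the equation defining $\Theta$. They are orthonormal, so $\Theta$ is countable. A combination of all the $e_\theta$ with positive summable coefficients is regular, so it has a period $\tau$. Thus $\Theta\subset(2\pi/\tau)\mathbb Z$, and the group $\Theta$ is trivial or cyclic.

We may now take $\zeta_\theta=e^{i\theta v}$. As $e_\theta\in\mathcal K$, the function $\zeta_\theta$ depends only on $x^-$, and $\zeta_\theta e^{-i\theta J}$ depends only on $x^+$. This gives the factorization of $e^{i\theta J}$.

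*Step 3.* Let $\Xi=\Sigma\xi$ with $\xi(x,s)=G_2(x)\phi(s)$. By (10),
$$\langle\Xi,e_\theta\rangle=h^{-1}\,\mathbf E[G_2e^{-i\theta v}]\int\phi(s)e^{-i\theta s}ds.$$
So the projection of $\Xi$ on $\mathcal K$ is $h^{-1}\int G_2(y)\bar\phi(s+v(x)-v(y))\,d\mu(y)$. Let $\Xi^\circ$ be $\Xi$ minus this projection. By (4), it is bounded and Lipschitz in $s$, uniformly in $x$.

By Step 1, $R_t\Xi^\circ\to0$ weak\*. Testing against $G_1(x)\varepsilon^{-1}1_{[0,\varepsilon]}(s)$ and then letting $\varepsilon\to0$ gives $\mathbf E[G_1\Xi^\circ(\cdot,t)]\to0$. For large $t$, only $k\ge0$ contribute to $\Xi(x,t)$, and the formula follows. ∎

Given an integrable map $x\mapsto\phi_x$ into $W$, define
$$Z_t^{(1)}(x)=\sum_{k\ge0}\phi_x(t-F_k(x)),\qquad Z_t^{(2)}(x)=\sum_{k\ge0}\phi_{T^kx}(t-F_k(x)).$$
For $Z^{(2)}$ we always require $\phi_x$ to vanish on $(-\infty,0]$. Whether or not $J$ is finite, either family satisfies, for each fixed $b\geq0$,
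$$\limsup_n\mathbf A_n|Z_{t-b}|\le C\,\mathbf E\|\phi_x\|,\qquad\sup_t\mathbf E|Z_t|\le C\,\mathbf E\|\phi_x\|.\tag{11}$$
For $Z^{(1)}$ this follows at once from (4). For $Z^{(2)}$, collect the terms involving $\phi_{T^ix}$ and use (4) to bound the average by $Cn^{-1}\sum_{i<n+Ct}\|\phi_{T^ix}\|$. By stationarity, the expectation is at most $\mathbf E\sum_k|\phi_x(t+F_{-k})|$, to which (4) again applies.

**Lemma 7.** *Suppose $J$ is finite. Both $\mathbf A_nZ_t^{(1)}$ and $\mathbf EZ_t^{(1)}$ equal*
$$\frac1h\iint\bar\phi_x\big(t+v(x)-v(y)\big)\,d\mu(x)d\mu(y)+o(1).$$
*The same holds for $Z^{(2)}$, with $\bar\phi_y$ in place of $\bar\phi_x$. In particular, all four quantities are $\simeq h^{-1}\mathbf E\int\phi_x$.*

*Proof.* By (11), linearity and density, it suffices to treat
$$Z_t=G_1\sum_kG_2\circ T^k\,\phi(t-F_k),$$
where $G_1,G_2$ are bounded functions of finitely many coordinates and $\phi$ is Lipschitz with compact support. Lemma 6 evaluates $\mathbf EZ_t$, so we need only show that $\mathbf A_nZ_t-\mathbf EZ_t\to0$.

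Let $G_3$ be another bounded function of finitely many coordinates. Define $Z_t'$ by replacing $F_k=I_k-J_k$ with $I_k-G_3$. Lemma 3 applies to $Z_t'$. Each of the two sums has a bounded number of non-zero terms, with a bound independent of $G_3$, and the indices of these terms tend to infinity with $t$. Hence
$$\limsup_t|Z_t-Z_t'|\le C\min(1,|J-G_3|).$$
We can choose $G_3$ to make the mean of the right side as small as we wish, and (5) completes the proof. ∎

**Lemma 8.** *If $\mathcal E<\infty$, then (B) holds. It also holds with $\mathbf E$ in place of $\mathbf A_n$.*

*Proof.* Put $V_t'=\sum_k\Phi(t-F_k-J)$. By (4) and the monotonicity of $\Phi$, the terms with $k\ge k_0$ contribute at most $C\sup_{k\ge k_0}|J_k-J|$ to $|V_t-V_t'|$. Each single term of the difference tends to zero. So $|V_t-V_t'|\le CJ^*$ and $V_t-V_t'\to0$. By (5), we may replace $V_t$ by $V_t'$.

Now $V_t'-U_t=Z_t^{(1)}$ with $\phi_x=\Phi(\cdot-J(x))-\chi$, and $\|\phi_x\|\le C(1+|J(x)|)$. Since $\Phi$ and $\chi$ are distribution functions with means $-\gamma$ and $\frac12$, we have $\int\phi_x=\gamma+\frac12-J(x)$. Apply Lemmas 7 and 2. ∎

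**Lemma 9.** *Assume (2). Then $\sigma^2$ exists and is finite, and there is a constant $C$ such that for every $b\ge0$,*
$$\limsup_n|\mathbf A_nU_{t-b}-(t-b)/h|\le C.$$
*If $J$ is finite, then (C) holds. It also holds with $\mathbf E$ in place of $\mathbf A_n$.*

*Proof.* We use Gordin's decomposition. The functions $u_k=\mathbf E(F_k\mid\mathcal F_0)-kh$ satisfy $u_{k+1}=\mathbf E(f-h+u_k\circ T\mid\mathcal F_0)$. Let $u$ be a weak limit point in $L^p$ of their Cesàro means. Then $u$ is $\mathcal F_0$-measurable, $\mathbf Eu=0$, and
$$m=f-h-u+u\circ T$$
is an $\mathcal F_1$-measurable element of $L^p$ with $\mathbf E(m\mid\mathcal F_0)=0$. Consequently
$$\sum_{l=1}^k\operatorname{Cov}(f,f\circ T^l)=\mathbf E[f\,(u\circ T-u\circ T^{k+1})].$$
Averaging over $k$ and using the mean ergodic theorem gives $\sigma^2=\operatorname{Var}f+2\mathbf E[f\,u\circ T]$.

Evaluate the identity $h=f-m-u+u\circ T$ at $T^kx$, multiply by $\chi(t-F_k)$, and sum over $k\geq0$. For $t\ge1$ we have $\sum_k\int_{F_k}^{F_{k+1}}\chi(t-s)\,ds=t-\frac12$. Summing the terms in $u$ by parts, we find
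$$hU_t=t-\tfrac12-u-\sum_{k\geq0}m\circ T^k\,\chi(t-F_k)+Z_t^{(2)},\tag{12}$$
where $Z^{(2)}$ is formed from
$$\phi_x(s)=\int_0^{f(x)}\big(\chi(s)-\chi(s-a)\big)\,da+u(Tx)\big(\chi(s)-\chi(s-f(x))\big).$$
Here $\|\phi_x\|\le C(f^2+f|u\circ T|)$, which is integrable by (2) and Hölder's inequality. Moreover,
$$\mathbf E\int\phi_x=\tfrac12\mathbf Ef^2+\mathbf E[f\,u\circ T]=\tfrac12(\sigma^2+h^2).$$

In view of (11) and Lemma 7, it remains to dispose of the terms in $u$ and $m$ in (12). Both have mean zero, and $\mathbf A_nu\to0$. For large $n$, the ergodic average of the sum in $m$, at level $t-b$, has the form
$$n^{-1}\sum_{i<2n}a_{n,i}\,m\circ T^i,$$
where $a_{n,i}$ is $\mathcal F_i$-measurable and $0\le a_{n,i}\le Ct$.

Put $m'=m1_{\{|m|\le n^{1/4}\}}$. By Lemma 1, the part $m'-\mathbf E(m'\mid\mathcal F_0)$ of $m$ contributes $o(1)$. The rest of $m$ has modulus at most $n^{-(p-1)/4}(|m|^p+\mathbf E(|m|^p\mid\mathcal F_0))$. By Birkhoff's theorem it contributes $O(tn^{-(p-1)/4})=o(1)$. ∎

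We have now proved (3), and it remains to identify $P$ in the arithmetic case. Lemmas 8 and 9 also give $\mathbf EV_t'=t/h+c+P(t)+o(1)$, with the same $P$ by Lemma 7. Apply that lemma to $V_{t+a}'-V_t'$, that is, to $\phi_x(s)=\Phi(s+a-J(x))-\Phi(s-J(x))$. Two $d$-periodic functions which differ by $o(1)$ are equal, so
$$\frac ah+P(t+a)-P(t)=\frac1h\iint\bar\phi_x\big(t+v(x)-v(y)\big)\,d\mu(x)d\mu(y).$$
For $\theta\neq0$, we have $\int\phi_x(s)e^{i\theta s}ds=e^{i\theta J(x)}\Gamma(i\theta)(1-e^{-i\theta a})$. Comparing Fourier coefficients gives
$$P(t)=-\frac1h\sum_{\theta\in\Theta\setminus\{0\}}\Gamma(i\theta)\;\mathbf E\big[e^{i\theta v}\big]\;\mathbf E\big[e^{i\theta(J-v)}\big]\;e^{-i\theta t}.\tag{13}$$
Theorem 1 is proved. ∎

## 2. The case of infinite excess entropy

**Theorem 2.** *Suppose that a stationary ergodic process on a countable set has $H(\mathcal P)<\infty$ and $\mathcal E=\infty$, and satisfies (1) and (2). Then $\hat L^n-(\log n)/h\to-\infty$ almost surely.*

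*Proof.* Since $N1_{\{N\ge2\}}=(N-1)^++1_{\{N\ge2\}}$, equation (8) gives
$$\hat L^n\le\frac1n\sum_{j<n}(M_j+1+D_j).$$
Fix $b>0$ and put $J'=\min(J,b)$. By Lemma 2 and dominated convergence, we can choose $l$ with $\mathbf E(J'-J_l)^+\le1$. Use this $l$ in Lemma 4, and set
$$\Delta_j=(\log\nu_j-t+I_l(T^jx))^+.$$

On the occurrences of any fixed word $w$ of length $l$, we have $\Delta_j\le\log^+\big((1+N_n(w))/(n\mu(w))\big)$, which tends to zero. Also $\Delta_j\le I_l(T^jx)$ for all $j<n$, and $I_l$ is integrable. Using the first bound on a large finite set of words and the second on the rest, we obtain $n^{-1}\sum_{j<n}\Delta_j\to0$.

By the definitions of $Y_j$ and $\Delta_j$,
$$F_{M_j}(T^jx)\le t-J'(T^jx)+\big[(J'-J_l)^+(T^jx)+\Delta_j+Y_j\big].$$
An interval of length $a$ contains at most $C(1+a)$ of the $F_k$. So $M_j+1$ exceeds $U_{t-J'}(T^jx)$ by at most $C$ times one plus the bracket. Here $U_{t-J'}$ denotes the function $x\mapsto U_{t-J'(x)}(x)$. Lemma 4 now gives
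$$\limsup_n\big(\hat L^n-\mathbf A_nU_{t-J'}\big)\le C,$$
with $C$ independent of $b$.

If $J=\infty$, then $J'=b$ and Lemma 9 applies directly. If $J$ is finite, apply Lemma 7 to $\phi_x=\chi(\cdot-J'(x))-\chi$. Since $\chi$ increases from 0 to 1, we have $|\bar\phi_x+J'(x)|\le d$. Hence
$$\limsup_n\mathbf A_n(U_{t-J'}-U_t)\le(d-\mathbf EJ')/h,$$
and Lemma 9 controls $\mathbf A_nU_t$. In both cases,
$$\limsup_n(\hat L^n-t/h)\le C-\mathbf E\min(J,b)/h.$$
As $\mathbf EJ=\infty$, letting $b\to\infty$ proves the theorem. ∎

Thus, for ergodic processes with $H(\mathcal P)<\infty$ satisfying (1) and (2), the sequence $\hat L^n-(\log n)/h$ is almost surely bounded if and only if $\mathcal E<\infty$. Quas's conjecture holds if and only if, in addition, every coefficient in (13) vanishes.

## 3. Application to mixing processes and test data

Let $\beta(k)$ be the total variation distance (the supremum over events) between the law of $(x^-,x_k^\infty)$ and the product of its marginals. Let $\psi(k)$ be the supremum of $|\mu(A\cap B)/(\mu(A)\mu(B))-1|$ over non-null $A\in\mathcal F_0$ and $B\in\sigma(x_k^\infty)$.

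**Corollary 1.** *A stationary process satisfies all the hypotheses of Theorem 1 in each of the following cases:*

*(i) $S$ is finite, (1) holds, and $\beta(k)=O(k^{-b})$ for some $b>1$;*

*(ii) $S$ is countable, $X_0$ is not constant, $\sum_{k\ge0}\psi(k)<\infty$, and $\sum_s\mu(s)\log^2\mu(s)<\infty$.*

*Proof.* In both cases the process is mixing and $H(\mathcal P)<\infty$. By (6) and Lemma 2, condition (2) and $\mathcal E<\infty$ follow once we know that
$$f\in L^{p/(p-1)},\qquad J\in L^p,\qquad\sum_k\|\mathbf E(\tilde f\circ T^k\mid\mathcal F_0)-\mathbf E\tilde f\|_p<\infty.$$
Recall that $\inf_kJ_k$ has an exponential lower tail.

(i) Both $f$ and $\tilde f$ exceed $a$ with probability at most $|S|e^{-a}$, so they have all moments. For $l>k$,
$$J_l\le\log\frac{\mu(X_k^{l-1}=x_k^{l-1}\mid x^-)}{\mu(x_k^{l-1})}-\log\mu(x_0^{k-1}\mid x_k^{l-1}).$$
On the event that the first term exceeds 1, the joint law is at least $e$ times the product law. So this event has probability at most $2\beta(k)$. The second term exceeds $k(1+\log|S|)$ with probability at most $e^{-k}$. Letting $l\to\infty$, we find that $J\in L^p$ for all $p<b$.

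Fix $1<p<\min(b,2)$. Davydov's covariance inequality [8] and duality give, for $a>p$,
$$\|\mathbf E(\tilde f\circ T^k\mid\mathcal F_0)-\mathbf E\tilde f\|_p\le C\beta(k)^{1/p-1/a}\|\tilde f\|_a.$$
This is summable when $a$ is large.

(ii) Condition (1) holds as soon as $(1+\psi(r-1))\max_s\mu(s)<1$. Since $J_k\le\log(1+\psi(0))$, both $J$ and $f=I_1-J_1$ are in $L^2$. Finally, $|\mathbf E(\tilde f\circ T^k\mid\mathcal F_0)-\mathbf E\tilde f|\le\psi(k)\mathbf E\tilde f$. So we may take $p=2$. ∎

Measures on a finite alphabet with a positive Hölder $g$-function are exponentially $\psi$-mixing [4], so they fall under (ii). Hölder $g$-functions were suggested in [20] as a setting for the conjecture. The main infinite alphabet example of that paper is also covered.

**Corollary 2.** *For the continued fraction digits of Lebesgue-almost every number in $(0,1)$,*
$$\hat L^n-\frac{\log n}h\longrightarrow\frac{\gamma+2-\log\log2}h-\frac12+\frac{\sigma^2}{2h^2},$$
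*where $h=\pi^2/(6\log2)$ and $\sigma^2$ is the variance in Theorem 1 for the Gauss measure.*

*Proof.* We use the following standard facts [12]. Under the Gauss measure the digits are exponentially $\psi$-mixing, and $\mu(s)=O(s^{-2})$. The numbers $a,b\in(0,1)$ whose digits are the reversed past and the future have joint density $1/((1+ab)^2\log2)$.

Thus Corollary 1(ii) applies, and
$$e^J=\log2\cdot\frac{(1+a)(1+b)}{(1+ab)^2}.$$
If $\theta\in\Theta$, Lemma 6 shows that $\kappa(a,b)=(1+ab)^{-2i\theta}$ is almost everywhere a product. By continuity, $\kappa(a,b)\kappa(a',b')=\kappa(a,b')\kappa(a',b)$ throughout $[0,1]^4$. Taking $a'=b'=0$ gives $\kappa\equiv1$, so $\theta=0$.

Direct integration gives
$$\mathbf E\log(1+a)=\tfrac12\log2,\qquad\mathbf E\log(1+ab)=1-\tfrac12h+\tfrac12\log2.$$
Therefore $\mathcal E=\mathbf EJ=h-2+\log\log2$, and we substitute this in (3). ∎

With the numerical value $\sigma^2\approx3.45$ (see [19]), the limit is about $1.05$. Ignoring the $o(1)$ term, this predicts an estimate of $h$ which is 15% too low at $n=10^6$. For fair coin tossing, $c=\gamma/\log2+\frac12$ predicts a shortfall of 6%. These are the two errors reported in [20]. For coin tossing, however, $d=\log2$ and $J=v=0$, so $P$ is not zero, although it is very small. The conjecture therefore fails there in its literal form, in agreement with the known oscillation of the mean [13].

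We finish by showing that neither added hypothesis can be removed from Theorem 1. Both examples satisfy all the assumptions of [20, Theorem 1].

First, pair fair coin tossing with an independent coding of an irrational rotation by two half-circles. Then $f=\log2$, so (2) holds. But $\mathbf EI_k-kh$ is the block entropy of the rotation coding, which is unbounded. By Theorem 2, $\hat L^n-(\log n)/h\to-\infty$.

Secondly, take independent symbols with $\mathbf Ef<\infty=\mathbf Ef^2$, so that $\mathcal E=0$. Lemmas 5, 8 and 1 give $\hat L^n=\mathbf EU_t+O(1)$. Identity (12) holds with $u=0$ and $m=f-h$, so $h\mathbf EU_t=t-\frac12+\mathbf EZ_t^{(2)}$. Replacing $f$ by $\min(f,b)$ in the definition of $\phi_x$ decreases $\phi_x$. Hence Lemma 7 gives
$$\liminf_t\mathbf EZ_t^{(2)}\ge\frac1h\,\mathbf E\int_0^{\min(f,b)}(a-d)\,da.$$
The right side tends to infinity with $b$, so $\hat L^n-(\log n)/h\to+\infty$.

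## 4. Problems

Lemma 6 gives no rate of convergence, and so we have no bound on the $o(1)$ in (3). Such a bound would be needed to attach confidence intervals to the slope estimator. We also do not know whether Corollary 1(i) remains true under the weaker assumption $\sum_k\beta(k)<\infty$.

The first-order law extends to random fields [16, 20]. Our proof relies on the division of time into a past and a future, and it leaves open the second-order behaviour in higher dimensions.
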